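\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newtheorem*{theorem}{Theorem}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}

\title{Parallel Retrieval with Diluted Patterns:\\ A Short Analysis of the Overlap Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the retrieval picture found by Bartolucci and Annibale for associative networks with diluted patterns. A second moment estimate yields the overlap equations for $N$ spins and about $N^\delta$ patterns, $\delta<1/2$. When the fraction of non-zero entries is at most $1/3$, these equations reduce exactly to a single scalar function, and one trigonometric inequality shows that every stable state below criticality recalls all patterns. For large networks without cross-talk the recall is symmetric at every fixed positive temperature below criticality. At fixed dilution and pattern number it becomes hierarchical as the temperature tends to zero. Three statements of the original analysis need correction, and we prove the corrected forms. They concern weak dilution, strong interference at fixed temperature, and the range of validity of the zero temperature profile.
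\end{abstract}

\section{Introduction}

A Hopfield network whose patterns contain blank entries can recall several of them at once \cite{multi}. Its equilibrium states were studied at low load in \cite{fast} and at medium load in \cite{medium}. Bartolucci and Annibale \cite{BA} then analysed its Glauber dynamics. Their paper has no numbered theorem. Its main result, announced in its abstract and conclusions, is the following picture. The overlaps with the patterns evolve deterministically, and all patterns are recalled below a critical temperature. The recall is symmetric if the patterns do not interfere. If they do, it becomes hierarchical at low temperature.

The derivation in \cite{BA} starts from a Kramers--Moyal expansion. It then treats the regimes with cross-talk one by one, expanding the eigenvalues of particular steady states near criticality and near zero temperature. At medium load, the sign of the eigenvalue that excludes partial recall is checked numerically between these limits. We know of no complete proof of the picture. Related later work treats mixtures of undiluted patterns \cite{Gayrard} and parallel recall with multi-state neurons \cite{BEG}.

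Our proof rests on the positivity of the Fourier transform of $\sech^2$. If a fraction $p\le1/3$ of the entries is non-zero, the growth rate of a missing pattern is an average, with positive weights, of
\[
1-p+p\cos s-\frac{\sin s}{s}.
\]
This quantity is positive for $s\neq0$ by the classical Cusa--Huygens inequality. The argument needs no ansatz for the state and covers all loads and all positive subcritical temperatures together. The same representation gives the results on symmetric recall.

Several ingredients are borrowed. Fourier integrals of this kind were used for Khinchin inequalities by Haagerup \cite{Haagerup}, and by Havrilla and Tkocz \cite{HT}, who exploit the non-negative characteristic function of a variable with a large atom at zero. The estimate for the dynamics follows the Gronwall approach of Kurtz \cite{Kurtz}. The free energy, the eigenspaces of mixtures and the role of the fourth moment of the entries go back to \cite{AGS}. The characteristic function of the noise, the expansion of Sec.~\ref{sec:crit} and the destabilising effect of sites with zero field all appear in \cite{BA}. The zero temperature profile and its threshold come from \cite{multi,fast}. We prove everything that we use from these works.

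Three statements of \cite{BA} cannot be kept literally.
\begin{enumerate}
\item Partial recall is not unstable everywhere. For $p>1/3$ the recall of a single pattern is stable near criticality, in line with \cite{fast} (Sec.~\ref{sec:crit}).
\item The geometric profile, proposed in \cite{BA} as a heuristic at extreme dilution, is not a steady state there, even asymptotically (Sec.~\ref{sec:equal}).
\item At extreme dilution and fixed positive temperature, strong interference does not make symmetric recall unstable (Sec.~\ref{sec:strong}).
\end{enumerate}

Sec.~\ref{sec:model} introduces the model and states the theorem. Sec.~\ref{sec:macro} obtains the overlap equations and contains the central argument. Sec.~\ref{sec:low} treats fixed dilution and pattern number, Sec.~\ref{sec:medium} treats extreme dilution, and Sec.~\ref{sec:concl} discusses the scope of the results.

\section{The model}\label{sec:model}

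There are $N$ spins $\sigma_i=\pm1$ and $P\ge2$ patterns. The entries $\xi_i^\mu$ are independent, equal to $\pm1$ with probability $p/2$ each and to $0$ otherwise. Here
\[
p=cN^{-\gamma}\in(0,1),\qquad P\sim\alpha N^\delta,\qquad c,\alpha>0,\qquad \gamma,\delta\in[0,1).
\]
Write $\bxi_i=(\xi_i^1,\dots,\xi_i^P)$. At temperature $T=1/\beta$, spin $i$ flips at rate
\[
w_i=\tfrac12[1-\sigma_i\tanh(\beta h_i)],\qquad h_i=N^{\gamma-1}\sum_{j\ne i}(\bxi_i\cdot\bxi_j)\sigma_j .
\]
The vector of overlaps is $\bM=(pN)^{-1}\sum_i\bxi_i\sigma_i$. Put $b=c/T$, and let $\langle\cdot\rangle$ be the average over one vector $\bxi$ with the law of $\bxi_i$. The overlap equations are
\begin{equation}\label{eq:ode}
\frac{d\bm}{dt}=\bF(\bm)=\frac1p\langle\bxi\tanh(b\,\bxi\cdot\bm)\rangle-\bm .
\end{equation}
We assume $T>0$ unless stated otherwise. At $T=0$, $\tanh(bz)$ is replaced by $\sgn z$, with $\sgn0=0$.

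As in \cite{BA}, stability means linear stability for \eqref{eq:ode}. A steady state is \emph{unstable} if its Jacobian has a positive eigenvalue, and \emph{stable} otherwise. It is \emph{strictly stable} if all eigenvalues are negative. An \emph{$n$-mixture} is a steady state with exactly $n\ge1$ non-zero overlaps, all of the same modulus, called its amplitude. It is \emph{pure} if $n=1$ and \emph{symmetric} if $n=P$. A steady state is \emph{hierarchical} if the moduli of its overlaps are non-zero and pairwise distinct.

\begin{theorem}\leavevmode
\begin{enumerate}
\item[(a)] \textup{Deterministic evolution.} Fix $T>0$ and $\delta<1/2$. Let $\bm(t)$ solve \eqref{eq:ode} from a non-random initial value, and put $\Delta=\bM-\bm$. There are events $G=G_N$, depending only on the patterns, with $\Prob(G)\to1$, and a constant $C$, such that for large $N$ and all $t\geq 0$
\begin{align}
\E[\one_G|\Delta(t)|^2]&\le e^{Ct}\Big(\E|\Delta(0)|^2+\frac{P}{pN}\Big),\label{eq:lln}\\
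\E[\one_G\Delta_\mu(t)^2]&\le e^{Ct}\Big(\E\Delta_\mu(0)^2+pP+\frac1{pN}\Big)\quad\text{for each $\mu$, if }\delta<\gamma.\label{eq:lln2}
\end{align}

\item[(b)] \textup{Transition.} For $T\ge c$ all solutions of \eqref{eq:ode} tend to $0$. For $T<c$ the origin is unstable, stable states exist, and for each $n\le P$ the $n$-mixtures exist and have a unique amplitude.

\item[(c)] \textup{Parallel retrieval.} If $T<c$ and $p\le1/3$, every stable state has all its overlaps non-zero. If $\gamma>0$, $T<c$ is fixed and $N$ is large, their moduli all lie between two positive constant multiples of $(1+pP)^{-1/2}$.

\item[(d)] \textup{Symmetric retrieval.} The $2^P$ symmetric states are strictly stable, and are the only stable states, in each of these cases:
\begin{enumerate}
\item[(d1)] $\delta<\gamma$, $T<c$ is fixed and $N$ is large;
\item[(d2)] $p\le p_0<1/3$ and $1<b<1+\epsilon$, where $\epsilon>0$ depends only on $p_0$;
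\item[(d3)] $\delta>\gamma>0$, $T<c$ is fixed and $N$ is large.
\end{enumerate}
For fixed $P$ and $p>1/3$, and $T$ just below $c$, the symmetric states are unstable and the pure states are strictly stable.

\item[(e)] \textup{Hierarchical retrieval.} If $T/c<p(1-p)^{P-1}$, every stable state is hierarchical. If $\delta=\gamma>0$ and $a=\alpha c$, the symmetric states are unstable for large $N$ at any fixed $T$ with $T/c<e^{-a}I_1(a)$, where $I_k$ denotes the modified Bessel function.

\item[(f)] \textup{Zero temperature.} Put $q=1-p$. The vector $\bm_H=(1,q,\dots,q^{P-1})$ is a steady state at $T=0$ if and only if $q+\dots+q^{P-1}<1$. In that case it is strictly stable, and it is the limit of strictly stable states as $T\to0$.
\end{enumerate}
\end{theorem}

The last term of \eqref{eq:lln} tends to zero when $\gamma\le\delta<1/2$, and the last two terms of \eqref{eq:lln2} do so when $\delta<\gamma$. Thus (a) controls each overlap throughout the range $\delta<1/2$ in which \cite{BA} derives \eqref{eq:ode}. Parts (b)--(f) concern \eqref{eq:ode} itself and do not need $\delta<1/2$.

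\section{Macroscopic dynamics}\label{sec:macro}

We begin with (a). Put $K=pN$, and let $X$ be the $N\times P$ matrix with rows $\bxi_i/\sqrt K$. The diagonal entries of $X^{\mathsf T}X$ are $n_\mu/K$, where $n_\mu$ counts the non-zero entries of pattern $\mu$. Each off-diagonal entry has mean square $1/N$. Let $G$ be the event that all $n_\mu\le2K$ and that the squares of the off-diagonal entries sum to at most $1$. The Chernoff and Markov inequalities give
\[
\Prob(G^c)\le Pe^{-K/3}+P^2/N\to0,
\]
and on $G$ the operator norm satisfies $\|X\|^2\le3$.

A flip of spin $i$ changes $\bM$ by $-2\bxi_i\sigma_i/K$. Hence the drift of $\Delta$ is
\[
D=\frac1K\sum_i\bxi_i[\tanh(\beta h_i)-\tanh(b\,\bxi_i\cdot\bm)]+\eta-\Delta,
\]
where $\eta$ is $K^{-1}\sum_i\bxi_i\tanh(b\,\bxi_i\cdot\bm)$ minus its mean. Since $\bm(t)$ is non-random, $\E|\eta|^2\le P/K$. Also $\beta h_i=b\,\bxi_i\cdot\bM-b|\bxi_i|^2\sigma_i/K$ and $\tanh$ is $1$-Lipschitz, so on $G$
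\[
|D|\le(3b+1)|\Delta|+|\eta|+\sqrt3\,b\,\zeta,\qquad\text{where }\zeta^2=K^{-3}\sum_i|\bxi_i|^4 .
\]
Here $\E\zeta^2\le(P/K)(1/K+P/N)\le P/K$ for large $N$. Therefore
\[
\frac d{dt}\E[\one_G|\Delta|^2]=\E\Big[\one_G\Big(2\Delta\cdot D+\frac4{K^2}\sum_iw_i|\bxi_i|^2\Big)\Big]\le C\Big(\E[\one_G|\Delta|^2]+\frac PK\Big),
\]
and Gronwall's inequality gives \eqref{eq:lln}.

If $\delta<\gamma$, then $pP\to0$ and we can treat one coordinate alone. Let $s_\mu$ count the sites where pattern $\mu$ and some other pattern are both non-zero, so that $\E s_\mu\le KpP$. At the remaining sites of pattern $\mu$, the term $\xi_i^\mu\tanh(\beta h_i)$ is within $b/K$ of $\tanh(bM_\mu)$. Similarly, $F_\mu(\bm)$ is within $2pP$ of the Curie--Weiss drift $\tanh(bm_\mu)-m_\mu$. Thus, on $G$,
\[
|D_\mu|\le(b+1)|\Delta_\mu|+\big(|n_\mu/K-1|+2s_\mu/K+2b/K+2pP\big).
\]
As $s_\mu/K\le2$ on $G$, the bracket has mean square $O(pP+1/K)$ there. The same computation for $\Delta_\mu^2$, whose jump term has mean at most $4/K$, gives \eqref{eq:lln2}.

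\subsection{Steady states and their stability}

Write $z=\bxi\cdot\bm$, so that $\langle z^2\rangle=p|\bm|^2$. We have $\bF=-\nabla f$, where $f=\frac12|\bm|^2-(bp)^{-1}\langle\log\cosh bz\rangle$. The Jacobian is the symmetric matrix
\begin{equation}\label{eq:A}
A=\frac bp\langle\bxi\bxi^{\mathsf T}\sech^2bz\rangle-I .
\end{equation}
The dynamics is invariant under permutations and sign changes of the overlaps. Along a solution,
\[
\frac12\frac d{dt}|\bm|^2=\frac1p\langle z\tanh bz-z^2\rangle\le(b-1)|\bm|^2 .
\]
For $b<1$ this gives exponential decay. For $b=1$ the middle term is negative away from the origin and comparable to $-|\bm|^4$ on bounded sets, so $|\bm|=O(t^{-1/2})$. For $b>1$ the origin is unstable, since $A=(b-1)I$ there. As $f\to\infty$ at infinity, $f$ has a global minimum, which is a stable state.

The amplitude $x$ of an $n$-mixture is determined by $pnx=\langle S\tanh(bxS)\rangle$, where $S=\xi^1+\dots+\xi^n$. The right side is bounded and strictly concave for $x\ge0$, with slope $bpn$ at zero. So for $b>1$ there is exactly one positive root, and (b) is proved. Moreover $S\tanh(bxS)\le S^2\tanh bx$, because $S$ is an integer. Hence $x\le x_{\rm CW}$, the positive root of $x=\tanh bx$, with strict inequality for $n\ge2$.

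Every non-zero steady state satisfies
\begin{equation}\label{eq:basic}
|m_\mu|\le1,\qquad p|\bm|^2\le1,\qquad \bm\cdot A\bm<0 .
\end{equation}
The first bound follows from $\langle|\xi^\mu|\rangle=p$. The second follows from $p|\bm|^2=\langle z\tanh bz\rangle\le\langle z^2\rangle^{1/2}$. For the third, $p\,\bm\cdot A\bm=\langle z(bz\sech^2bz-\tanh bz)\rangle$, and $u\sech^2u<\tanh u$ for $u>0$.

\subsection{The noise in Fourier form}\label{sec:fourier}

Let $U$ have the probability density $u/(2\sinh(\pi u/2))$ on $\mathbb R$. Its characteristic function is $\sech^2$, by Fourier inversion of the standard integral
\[
\int_{\mathbb R} e^{iux}\sech^2x\,dx=\frac{\pi u}{\sinh(\pi u/2)}
\]
\cite[3.982]{GR}. Put $W=bU$. From now on $\E$ is the average over $W$. With $\sinc s=(\sin s)/s$,
\[
\sech^2bx=\E\cos Wx,\qquad \tanh bx=bx\,\E\sinc Wx,\qquad \E W^2=2b^2 .
\]
All moments of $W$ are finite, which justifies differentiating under $\E$ below.

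A pattern entry has characteristic function $\varphi(s)=1-p+p\cos s$. Put $\Phi_\mu=\prod_{\nu\ne\mu}\varphi(Wm_\nu)$. Independence gives $\langle\xi^\mu\sin Wz\rangle=p\,\Phi_\mu\sin Wm_\mu$, and so
\begin{equation}\label{eq:F}
F_\mu=m_\mu\big(b\,\E[\Phi_\mu\sinc Wm_\mu]-1\big),\qquad A_{\mu\mu}=b\,\E[\Phi_\mu\cos Wm_\mu]-1 .
\end{equation}

For the rest of this section let $p\le1/3$ and $b>1$. Then $1/3\le\varphi\le1$, and
\begin{equation}\label{eq:cusa}
\sinc s<\frac{2+\cos s}3\le\varphi(s)\qquad(s\ne0).
\end{equation}
The first inequality is that of Cusa and Huygens. It holds because $s-3\sin s/(2+\cos s)$ vanishes at zero and has derivative $(1-\cos s)^2/(2+\cos s)^2$. Given $\bm$, define
\[
r=\frac{\sinc}{\varphi},\qquad \Phi=\prod_{\nu=1}^P\varphi(Wm_\nu)\in(0,1],\qquad R(x)=b\,\E[\Phi\,r(Wx)] .
\]
Then \eqref{eq:F} becomes
\begin{equation}\label{eq:R}
F_\mu(\bm)=m_\mu\,[R(m_\mu)-1],
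\end{equation}
with the same even function $R$ for every pattern.

Let $\bm$ be stable. It has an overlap $m_\mu\ne0$, and $R(m_\mu)=1$. For every $\nu$,
\begin{equation}\label{eq:key}
0<b\,\E[\Phi\,(1-r(Wm_\mu))]=R(0)-1\le b^3m_\nu^2 .
\end{equation}
The first inequality is \eqref{eq:cusa}. The last follows from $A_{\nu\nu}\le0$ and $\Phi_\nu\cos Wm_\nu\ge\Phi-W^2m_\nu^2/2$. Thus no overlap vanishes, which is the first assertion of (c).

\subsection{Symmetric retrieval}\label{sec:sym}

Keep $\bm$ stable and put $m_*=\max_\mu|m_\mu|$. We use the following criterion.
\begin{equation}\label{eq:crit}
\text{If $R'<0$ on $(0,m_*]$, then $\bm$ is symmetric and strictly stable.}
\end{equation}
Indeed, all the $|m_\mu|$ are positive roots of $R=1$, so they have a common value $x$. We may take $\bm=x(1,\dots,1)$. By symmetry $\Phi$ has zero derivative in the direction $\be_\mu-\be_\nu$, where $\be_\mu$ are the coordinate vectors. So \eqref{eq:R} shows that $\be_\mu-\be_\nu$ is an eigenvector with eigenvalue $xR'(x)<0$. The remaining eigenvector is $\bm$, and its eigenvalue is negative by \eqref{eq:basic}.

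Stable states exist, and the symmetric states differ only by signs. To prove a case of (d), it therefore suffices to check the hypothesis of \eqref{eq:crit} for every stable state.

We show that it holds whenever $m_*$ is small. Let $p\le p_0<1/3$ and $1<b\le b_0$. The positive constants $\theta,\kappa,C,x_0$ below depend only on $p_0$ and $b_0$. Choose $\theta$ so that $B=\{\theta\le|W|\le1/\theta\}$ has probability at least $1-1/(2b_0)$ for all such $b$. Since $b\,\E\Phi=R(0)>1$ and $\Phi\le1$,
\begin{equation}\label{eq:B}
b\,\E[\Phi\one_B]\ge\tfrac12 .
\end{equation}
We have $r''(0)=p-1/3$, and $r'''$ is bounded uniformly in $p$ because $\varphi\ge1/3$. Hence
\[
R''(x)=b\,\E[\Phi W^2r''(Wx)]\le-\tfrac12(\tfrac13-p_0)\theta^2+C|x| .
\]
As $R'(0)=0$, it follows that $R'<0$ on an interval $(0,x_0]$. So \eqref{eq:crit} applies if $m_*\le x_0$.

Next we bound $m_*$. The function $(1-r(s))/s^2$, with value $(1-3p)/6$ at $s=0$, is continuous and positive on the compact set $|s|\le1/\theta$, $0\le p\le p_0$. By \eqref{eq:key}, \eqref{eq:B} and $m_*\le1$, we get $R(0)-1\ge\kappa m_*^2$. Together with $R(0)\le b$ and the upper bound in \eqref{eq:key}, this gives
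\begin{equation}\label{eq:size}
\kappa m_*^2\le b-1,\qquad \kappa m_*^2\le b^3\min_\nu m_\nu^2 .
\end{equation}
The first inequality proves (d2), with $b_0=2$ and $\epsilon=\min(1,\kappa x_0^2)$.

\section{Low storage and finite dilution}\label{sec:low}

Here $p\in(0,1)$ and $P$ are arbitrary but fixed. This covers $\gamma=\delta=0$, and also every other regime at a given $N$.

\subsection{Close to criticality}\label{sec:crit}

Write the first formula of \eqref{eq:F} as $F_\mu=m_\mu g_\mu$. The functions $g_\mu$ are smooth and even in each variable, and
\[
g_\mu=b-1-b^3\big[(\tfrac13-p)m_\mu^2+p|\bm|^2\big]+O(|\bm|^4).
\]
The gradient of the remainder is $O(|\bm|^3)$. As $b\downarrow1$, the amplitude $x\le x_{\rm CW}$ of the mixture $x(\be_1+\dots+\be_n)$ tends to zero, and $g_1=0$ gives
\[
x^2\sim\frac{3(b-1)}{1+3p(n-1)} .
\]
The eigenvalue along $\bm$ is negative by \eqref{eq:basic}. If $n\ge2$, the eigenvalue along $\be_1-\be_2$ is $2b^3(p-\frac13)x^2+O(x^4)$. If $\nu>n$, the eigenvalue along $\be_\nu$ is $g_\nu-g_1=b^3(\frac13-p)x^2+O(x^4)$.

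For $p>1/3$ and $b$ close to $1$, the pure states are therefore strictly stable and all other mixtures are unstable. This is the last assertion of (d). It also shows that the constant $1/3$ in (c) is sharp.

\subsection{Low temperature}

Keeping only the terms with $z=0$ in \eqref{eq:A}, we get for any unit vector $\bv$
\begin{equation}\label{eq:zero}
\bv\cdot A\bv\ge\frac bp\big\langle(\bxi\cdot\bv)^2\,\one\{\bxi\cdot\bm=0\}\big\rangle-1 .
\end{equation}
If $m_\nu=0$, take $\bv=\be_\nu$ and keep $\bxi=\pm\be_\nu$. This gives $A_{\nu\nu}\ge b(1-p)^{P-1}-1$.

If $k\ge2$ overlaps have equal modulus, we may assume $m_1=\dots=m_k$. Take $\bv=(\be_1-\be_2)/\sqrt2$ and keep the vectors $\bxi=\be_\mu-\be_\nu$ with distinct $\mu,\nu\le k$. Each has probability $(p/2)^2(1-p)^{P-2}$, and their values of $(\bxi\cdot\bv)^2$ sum to $2k$. Hence
\begin{equation}\label{eq:ties}
\bv\cdot A\bv\ge\tfrac12\,kbp(1-p)^{P-2}-1 .
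\end{equation}
If $bp(1-p)^{P-1}>1$, both lower bounds are positive. A stable state then has neither zeros nor equal moduli, which is the first assertion of (e). For $P=2$ and $\gamma=0$, \eqref{eq:ties} shows that the symmetric states are unstable whenever $c>\sqrt T$, the condition obtained asymptotically in \cite{BA}.

\subsection{The profile at zero temperature}

At $T=0$ we have
\begin{equation}\label{eq:F1}
F_1(\bm_H)=\Big\langle\sgn\Big(1+\sum_{\nu\ge2}\xi^\nu q^{\nu-1}\Big)\Big\rangle-1 .
\end{equation}
This vanishes only if the argument of $\sgn$ is always positive, that is, only if $q+\dots+q^{P-1}<1$.

Conversely, under this condition each entry of $\bm_H$ exceeds the sum of the later ones. On a small closed ball about $\bm_H$, and for $\bxi\ne0$, the number $\bxi\cdot\bm$ then stays away from zero and has the sign of the first non-zero entry of $\bxi$. So $p^{-1}\langle\xi^\mu\sgn(\bxi\cdot\bm)\rangle=q^{\mu-1}$, and $\bF(\bm)=\bm_H-\bm$ on the ball.

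As $T\to0$, the map $\bm\mapsto\bm+\bF(\bm)$ converges in $C^1$ on this ball to the constant $\bm_H$. For small $T$ it is a contraction of the ball. Its fixed point tends to $\bm_H$, and the Jacobian $A$ there tends to $-I$. This proves (f). The condition holds, for example, if $P=2$ or $p\ge1/2$.

\section{Extreme dilution and medium storage}\label{sec:medium}

Now let $\gamma>0$, fix $b>1$, and take $N$ so large that $p\le p_0=1/4$. For a stable state, \eqref{eq:basic} gives $\min_\nu m_\nu^2\le2/(1+pP)$. In the other direction, inserting $\sech^2u\ge1-u^2$ in \eqref{eq:A} gives
\[
0\ge A_{\mu\mu}\ge b-1-b^3(m_\mu^2+p|\bm|^2)\ge b-1-b^3(1+pP)m_*^2 .
\]
By \eqref{eq:size} the largest and smallest moduli are comparable. All of them are therefore of order $(1+pP)^{-1/2}$, which completes (c).

In a symmetric state of amplitude $x$, the noise acting on pattern $1$ is $xZ$, where $Z=\xi^2+\dots+\xi^P$ is a lazy random walk. From \eqref{eq:F}, and from \eqref{eq:zero} with $\bv=\be_1$,
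\begin{equation}\label{eq:amp}
1=b\,\E[\varphi(Wx)^{P-1}\sinc Wx],\qquad A_{11}\ge b\,\Prob(Z=-1)-1 .
\end{equation}
The three regimes correspond to the three possible limits of $pP$.

\subsection{No cross-talk: $\delta<\gamma$}

Here $pP\to0$. Since $\Phi\ge1-2pP$ and $r''\to\sinc''$ uniformly, $R''$ converges to $\rho''$, uniformly in $x$ and $\bm$, where
\[
\rho(x)=b\,\E\sinc Wx=\frac{\tanh bx}x .
\]
Hence $R'(x)/x\to\rho'(x)/x$ uniformly. The limit is continuous and negative on $[0,1]$, with value $-2b^3/3$ at zero. So \eqref{eq:crit} applies for large $N$, which proves (d1). By \eqref{eq:amp} the amplitude tends to $x_{\rm CW}$.

\subsection{Finite cross-talk: $\delta=\gamma$}\label{sec:equal}

Here $pP\to a=\alpha c$, and $\varphi(s)^{P-1}\to e^{a(\cos s-1)}$ uniformly. Taking Fourier coefficients gives $\Prob(Z=k)\to e^{-a}I_{|k|}(a)$. The second formula of \eqref{eq:amp} now completes (e). By the first, every limit point of the amplitude is positive and solves
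\[
x=\sum_{k\in\mathbb Z}e^{-a}I_{|k|}(a)\tanh(bx(1+k)).
\]
The splitting into levels is also uniform in $N$. By \eqref{eq:ties}, at most a fraction $2e^a/(ab)+o(1)$ of the overlaps of a stable state can share one modulus. So the number of distinct levels is at least of order $1/T$ for large $N$.

The geometric profile is not exact in this regime. Its entries are at least $q^{P-1}$, which tends to $e^{-a}$. Fix an integer $k>e^a$, and consider the event that exactly $k$ of $\xi^2,\dots,\xi^P$ are non-zero and all of these equal $-1$. For large $N$ the sign in \eqref{eq:F1} is negative on this event. Thus, at $T=0$,
\[
\limsup_{N\to\infty}F_1(\bm_H)\le-2e^{-a}\frac{(a/2)^k}{k!}<0 .
\]

\subsection{Strong interference: $\delta>\gamma$}\label{sec:strong}

Here $pP\to\infty$. By (c), every stable state has $m_*\le x_0$ for large $N$. This proves (d3) and completes the proof of the theorem.\qed

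The noise is now asymptotically Gaussian, since $\varphi(s/\sqrt{pP})^{P-1}\to e^{-s^2/2}$ locally uniformly. By \eqref{eq:basic} and \eqref{eq:amp}, the rescaled amplitude $x\sqrt{pP}$ tends to the unique $y>0$ with $b\,\E e^{-y^2W^2/2}=1$. The order of limits matters. At fixed $T\in(0,c)$ the recall is symmetric for large $N$, whereas at fixed $N$ it is hierarchical for small $T$, by (e).

\section{Conclusions}\label{sec:concl}

For $p\le1/3$, the overlap equations take the form \eqref{eq:R} at every load. Below criticality all patterns are recalled because $R$ has a strict maximum at zero. The recall is symmetric when $R'<0$ over the range of the overlaps. At low temperature, sites with zero field exclude both missing patterns and equal moduli, for any $p\in(0,1)$.

We have not determined the shape of the boundaries of the symmetric region, which \cite{BA} plots numerically. For $p\le1/3$ they lie in the zero set of the eigenvalue $xR'(x)$. As in \cite{BA}, the stability results concern the overlap equations. Part (a) relates these to the spin system on bounded time intervals, and we make no claim about the infinite time limit of a finite network.

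\end{document}
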